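\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\ba{\mathbf a}\def\be{\mathbf e}\def\bg{\mathbf g}\def\bh{\mathbf h}
\def\bp{\mathbf p}\def\bq{\mathbf q}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bG{\mathbf G}
\def\bI{\mathbf I}\def\bK{\mathbf K}\def\bO{\mathbf O}\def\bP{\mathbf P}
\def\bQ{\mathbf Q}\def\bT{\mathbf T}\def\bU{\mathbf U}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bX{\mathbf X}
\newcommand{\bdel}{\bm\delta}\newcommand{\bphi}{\bm\phi}
\newcommand{\bPsi}{\bm\Psi}\newcommand{\bPi}{\bm\Pi}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\bbR}{\mathbb R}
\newcommand{\Nm}{\mathsf N}\newcommand{\dff}{d_{\mathrm{ff}}}
\newcommand{\silu}{\mathrm{SiLU}}\newcommand{\eps}{\varepsilon}
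\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tsim}[1]{\mathrm t_{\mathrm{sim}}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{When Post-Norm Transformers Collapse:\\
A Sharp Threshold and the Exact Rate at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomly initialized Post-Norm decoder, token representations tend to merge as depth grows. Wang, Han, Luo and Zhang computed the change in token similarity across one sublayer, assuming uniform attention, equal correlations between tokens, and a ratio of expectations in place of an expected ratio. We remove all three approximations and determine the behavior of the whole stack at finite width, with causal multi-head softmax attention, SwiGLU and RMSNorm. For every non-collapsed input, token similarity tends to one almost surely if an explicit exponent $\lambda$ is negative, and with probability zero otherwise. In the first case the gap to one is $e^{2\lambda L+o(L)}$ at depth $L$, its logarithm obeys a central limit theorem, and $O(\log n)$ layers collapse any sequence of length $n$. At the standard initialization and all widths from 512 upward, the expected gap is at most $n^2(0.992)^L$, and the order $\log n$ is optimal among width-independent bounds. For Pre-Norm, the expected gap decays no faster than $1/L$.
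\end{abstract}

\section{Introduction}
The original Transformer \citep{vaswani} normalizes each token after every residual addition. Deep networks built this way, called Post-Norm, are harder to train than their Pre-Norm counterparts \citep{xiong}. One symptom is \textbf{rank collapse}, in which all positions of a sequence end up carrying almost the same vector \citep{dong,noci}. It can be measured by the token similarity of \citet{yu}, which equals one exactly at collapse.

\citet{wang} studied this effect in causal decoders. Their forward amplification theorem (Theorem~3.2 there) gives a positive closed-form increment of token similarity across an attention sublayer at initialization. Their Theorem~3.4 gives a smaller negative increment for SwiGLU. These formulas rest on three substitutions: the softmax matrix becomes a prefix average, the Gram matrix of the tokens becomes an equal-correlation matrix, and an expected ratio becomes a ratio of expectations. They therefore do not show that the network itself collapses, or how fast.

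Rigorous results for normalized Transformers with random weights have appeared for unmasked attention, in limits where the residual branches become infinitesimal. \citet{fedorov} classify the long-time behavior of two tokens. \citet{koubbi} track similarity over bounded time intervals for structured inputs. \citet{agazzi} give a sufficient condition for exponential synchronization when the attention weights are deterministic. To our knowledge, neither a necessary and sufficient condition nor an exact rate has been proved for a full block with random attention and feed-forward weights.

We prove both for the causal network, with no scaling limit. The outcome is decided by the earliest token that differs from the first one. The contributions are:
\begin{enumerate}
\item \textbf{Sharp Collapse Criterion.} At every width $d\ge4$, for all initialization variances and every input, the sign of one exponent decides whether collapse occurs. The critical case is included.
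\item \textbf{Exact Rate.} We identify the almost sure rate of collapse and its Gaussian fluctuations. For long sequences the rate differs from the equal-correlation prediction, even at infinite width.
\item \textbf{Logarithmic Collapse Depth.} Throughout the collapsing phase, $O(\log n)$ layers suffice for all inputs of length $n$. At the standard initialization we give explicit width-independent constants and a lower bound of the same order.
\item \textbf{Separation from Pre-Norm.} In expectation, Pre-Norm retains at least a fraction of order $1/L$ of its initial token diversity.
\end{enumerate}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:results} states the results. Related work and all proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Vectors are columns, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. There are $n\ge2$ tokens of dimension $d\ge4$, $H$ heads of dimension $d_h=d/H$, and $\dff\ge1$ feed-forward units. We divide hidden states by $\sqrt d$. Tokens are then unit vectors $\bx_1,\dots,\bx_n$ and RMSNorm is $\Nm(\by)=\by/|\by|$. Its derivative is $D\Nm(\by)=\bPi^\perp_\by/|\by|$, where $\bPi^\perp_\by$ projects onto $\by^\perp$.

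\paragraph{Post-Norm Transformer Architecture.}
One layer maps $(\bx_i)$ to $(\bx_i')$ by
\[
\tilde\bx_i=\Nm\Big(\bx_i+\sum_{h=1}^H\bW_h\ba_i^h\Big),\qquad
\bx_i'=\Nm\big(\tilde\bx_i+F(\tilde\bx_i)\big),
\]
where
\begin{gather*}
\ba_i^h=\sum_{j\le i}P^h_{ij}\bx_j,\qquad
P^h_{ij}=\frac{e^{S^h_{ij}}}{\sum_{j'\le i}e^{S^h_{ij'}}},\qquad
S^h_{ij}=\frac{\beta}{\sqrt{d_h}}\ip{\bQ_h\bx_i}{\bK_h\bx_j},\\
\bW_h=\sqrt s\,\bO_h\bV_h,\qquad
F(\bx)=\sqrt{\xi/\dff}\;\bU\big(\silu(\tau\bA\bx)\odot\bB\bx\big).
\end{gather*}
All weight entries are independent centered Gaussians, drawn afresh in each layer. The matrices $\bQ_h,\bK_h\in\bbR^{d_h\times d}$ and $\bA,\bB\in\bbR^{\dff\times d}$ have variance $1$. The matrices $\bV_h\in\bbR^{d_h\times d}$, $\bO_h\in\bbR^{d\times d_h}$ and $\bU\in\bbR^{d\times\dff}$ have variance $1/d$. We also allow $H=1$ with $\bV_1=\bI$, which is the folded model of \citet{wang}.

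The scalars $s,\tau>0$ and $\beta,\xi\ge0$ are arbitrary, and $s,\xi$ have the same meaning as in that paper. Together with $d,H,\dff$ they form the \emph{hyperparameters}. Giving every weight variance $1/(3\cdot\text{fan-in})$ yields the \emph{standard initialization}
\[
s=\xi=1/9,\qquad \tau^2=1/3,\qquad \beta=1/3 .
\]
We use their SwiGLU moment $m(\rho)=\E[\silu(\tau g)\silu(\tau g')]$, where $g,g'$ are standard normal with correlation $\rho$. By the Hermite expansion, $m$ is a power series with nonnegative coefficients, and $m'(1)=\tau^2\,\E[\silu'(\tau g)^2]$.

\paragraph{Token Similarity.}
For a matrix $\bX$ with rows $\bx_i^\top$ and mean row $\bar\bx^\top$, the token similarity is $\tsim{\bX}=n|\bar\bx|^2/\sum_i|\bx_i|^2$. Let $\bX^L$ be the state after $L$ layers, started from a deterministic input $\bX^0$ with unit rows. We write $t_L=\tsim{\bX^L}$.

\section{Theoretical Results}\label{sec:results}
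Section~\ref{sec:threshold} gives the criterion and the rate for arbitrary hyperparameters. Section~\ref{sec:standard} specializes to the standard initialization and compares with Pre-Norm.

\subsection{Collapse Threshold and Rate}\label{sec:threshold}
Suppose that all tokens equal $\bx$ and that token $i$ is displaced slightly. It attends to itself with weight $\kappa=1/i$ to leading order, so one layer acts on its displacement by the following matrix.

\begin{definition}\label{def:exponent}
For a unit vector $\bx$, put $\bW=\sum_h\bW_h$, $\by=\bx+\bW\bx$, $\tilde\bx=\Nm(\by)$ and $\tilde\by=\tilde\bx+F(\tilde\bx)$. For $\kappa\in[0,1]$ let
\[
\bT(\kappa)=D\Nm(\tilde\by)\,\big(\bI+DF(\tilde\bx)\big)\,D\Nm(\by)\,(\bI+\kappa\bW)\,\bPi^\perp_\bx .
\]
For a unit vector $\bv\perp\bx$ let $J(\kappa)=|\bT(\kappa)\bv|$. The \textbf{transverse exponent} is $\lambda(\kappa)=\E\log J(\kappa)$, and $\lambda_k:=\lambda(1/k)$.
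\end{definition}

By rotation invariance the law of $J(\kappa)$ does not depend on $\bx$ or $\bv$. Thus $\lambda_k$ is a Gaussian integral over a single layer. It involves neither $n$ nor $\beta$.

\begin{theorem}\label{thm:main}
The exponents are finite and $\lambda_2>\lambda_3>\cdots$. Let $\bX^0$ be any input with $t_0<1$, and let $k$ be the first position with $\bx^0_k\ne\bx^0_1$.
\begin{enumerate}[(i)]
\item \textbf{Collapse.} If $\lambda_k<0$, then for all $L\ge0$,
\[
\E[1-t_L]\le\E\max_i|\bx_i^L-\bx_1^L|^2\le C\,n^Ae^{-cL},
\]
where $A,C,c>0$ depend only on the hyperparameters.
\item \textbf{Exact Rate.} If $\lambda_k<0$, then
\[
\frac{\log(1-t_L)}{L}\to2\lambda_k\quad\text{almost surely},\qquad
\frac{\log(1-t_L)-2\lambda_kL}{2\sqrt L}\Rightarrow\mathcal N(0,\sigma_k^2),
\]
where $\sigma_k^2=\operatorname{Var}\log J(1/k)\in(0,\infty)$.
\item \textbf{No Collapse.} If $\lambda_k\ge0$, then $\Prob(t_L\to1)=0$. If $\lambda_k>0$, then also $\sup_L\E(1-t_L)^{-p}<\infty$ for some $p>0$.
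\end{enumerate}
In particular, the network collapses on every input if and only if $\lambda_2<0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For wide networks the exponents have a closed form.

\begin{proposition}\label{prop:wide}
Fix $s,\xi,\tau$ and $k$. As $d,\dff\to\infty$,
\[
e^{2\lambda_k}\to\chi\,\frac{1+s/k^2}{1+s},\qquad\text{where }\ \chi=1+\frac{\xi m'(1)}{1+\xi m(1)} .
\]
At the standard initialization, $1.009\le\chi\le1.013$.
\end{proposition}

\paragraph{Remark.}
Linearizing the two formulas of \citet{wang} at similarity one gives, for $1-t_L$, the per-layer factor
\[
\chi\,\frac{1+s\gamma_n}{1+s},\qquad \gamma_n=\frac{(n+1)\sum_{j\le n}1/j-2n}{n(n-1)} .
\]
Since $\gamma_2=1/4$, this agrees with our rate for two tokens. But $\gamma_n\to0$, whereas the true coefficient stays at $1/4$ whenever the first two tokens differ. For $s=1/9$ and long sequences, the two factors are $0.9\chi$ and $0.925\chi$. The slow mode is $\bx_i-\bx_1=(i-1)\bv$, which prefix averaging only halves. It extends over the whole sequence and is not equally correlated.

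The sign of the one-step increment also depends on the equal-correlation assumption. Keep the other two approximations and take $\bx_1\perp\bx_2=\dots=\bx_n$. The prefix averages are $\bx_2+(\bx_1-\bx_2)/i$, so attention multiplies $1-\mathrm t_{\mathrm{sim}}$ by a factor that tends to $(1+s\pi^2/6)/(1+s)>1$ as $n\to\infty$. For this reason our proofs track distances to the first token.

\medskip
\citet[Corollary~3.3]{wang} also subtract from the attention matrix a multiple of the prefix-averaging matrix $\bC_n$, where $(\bC_n)_{ij}=\mathbf 1_{j\le i}/i$. We can say how much must be subtracted to prevent collapse.

\begin{corollary}\label{cor:deesc}
Replace every $\bP^h$ by $\bP^h-\alpha\bC_n$ with $\alpha\in[0,1)$. Then Theorem~\ref{thm:main} holds with the exponents computed at $(1-\alpha)^2s$ in place of $s$. Suppose that $\chi<4$, and put $s_c=4(\chi-1)/(4-\chi)$. For all sufficiently large $d$ and $\dff$, an input with $\bx^0_1\ne\bx^0_2$ collapses almost surely if $(1-\alpha)^2s>s_c$, and with probability zero if $(1-\alpha)^2s<s_c$. At the standard initialization, the first case covers $\alpha\le0.6$ and the second covers $\alpha\ge0.7$.
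\end{corollary}

\subsection{Collapse Depth at the Standard Initialization}\label{sec:standard}
The constants in Theorem~\ref{thm:main}(i) depend on the width. At the standard initialization a separate argument removes this dependence. It covers the dimensions $d=512$, $\dff=1536$, $H=4$ used by \citet{wang}.

\begin{theorem}\label{thm:standard}
Use the standard initialization with $d,\dff\ge512$ and $d_h\ge16$.
\begin{enumerate}[(i)]
\item \textbf{Upper Bound.} We have $e^{2\lambda_2}\le0.943$. For every $n$, every input and every $L$,
\[
\E[1-t_L]\le n^2\,(0.992)^L .
\]
\item \textbf{Lower Bound.} For orthonormal input tokens and every fixed $n$ and $L$,
\[
\limsup_{d,\dff\to\infty}\E[t_L]\le(2.21)^L/n .
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Consider the least depth at which $\E[t_L]\ge1/2$ for all these widths and all inputs of length $n$. It lies between $\log(n/2)/\log2.21$ and $\lceil125\log(2n^2)\rceil$, so it is $\Theta(\log n)$.

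\paragraph{Comparison with Pre-Norm.}
A Pre-Norm sublayer evaluates its branch on the normalized tokens $\Nm(\bh_i)$ and adds the result to the unnormalized residual stream $\bh_i$. With the same weights, exponential collapse is then impossible in expectation.

\begin{proposition}\label{prop:pre}
Let $t_L^{\mathrm{pre}}$ be the token similarity of the Pre-Norm residual stream after $L$ layers. For all hyperparameters and all inputs with unit rows,
\[
\E[1-t_L^{\mathrm{pre}}]\ge\frac{1-t_0}{1+(s+\xi m(1))L}.
\]
\end{proposition}

Theorem~\ref{thm:standard} and Proposition~\ref{prop:pre} are proved in Appendix~\ref{app:standard}.

\section{Limitations}
The results concern the forward pass at Gaussian initialization. They do not address the training-time mechanism that forms the second stage of \citet{wang}. As in their theory, RMSNorm has no gain or stabilizer and there is no rotary encoding. Additive position embeddings are covered, since the input is arbitrary. The constants of Theorem~\ref{thm:standard} are not optimized, and its bound on $\E[1-t_L]$ says nothing at $L=48$ and $n=2048$. The bound in Theorem~\ref{thm:main}(iii) depends on $n$, so we have not shown that similarity stays away from one uniformly in the sequence length.

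\section{Conclusion}
Whether a random causal Post-Norm Transformer collapses is decided by a one-layer Gaussian integral, and the same integral gives the rate. The standard initialization lies on the collapsing side at all the widths of Theorem~\ref{thm:standard}, and a depth logarithmic in the context length is enough. Under Pre-Norm the expected diversity decays at most inversely with depth.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work and Appendix~\ref{app:notation} lists notation. Appendix~\ref{app:main} proves the results of Section~\ref{sec:threshold}, and Appendix~\ref{app:standard} those of Section~\ref{sec:standard}.

\section{Related Works}\label{app:related}

\paragraph{Signal Propagation.}
The transition between order and chaos in wide random networks goes back to \citet{poole}. \citet{cowsik} and \citet{giorlandino} develop mean-field theories of collapse for unmasked Transformers, and \citet{yu} and \citet{wang} analyze token similarity. The competition between attention and the feed-forward branch is already present in this literature, and $\chi$ is the slope at one of the usual correlation map. What we add is a global proof at finite width, with the exponent appropriate to the causal mask.

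\paragraph{Transformers with Random Weights.}
\citet{fedorov} take random value matrices and prove a phase transition for two tokens. They leave rates and larger token numbers open in their model. \citet{koubbi} also randomize queries and keys, and derive logistic-type equations for simplex inputs, or for positively correlated inputs at high temperature. \citet{agazzi} randomize the MLP. Their sufficient condition is stronger than negativity of the Lyapunov exponent of the noise. All three analyze collapse in unmasked continuous-depth limits, so our theorems do not formally contain theirs.

\paragraph{Causal Masks and Normalization.}
For deterministic weights, \citet{wu} study how masks affect collapse. \citet{karagodin} prove convergence to the first token when the value matrix is the identity; see \citet{yi} for other value matrices. We follow \citet{karagodin} in using the autonomy of the first token and the triangular structure. \citet{chowdhury} uses iterated prefix averaging to explain position bias. The contrast between exponential and polynomial clustering under different normalizations appears for deterministic dynamics in \citet{karagodin2}.

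\paragraph{Random Dynamical Systems.}
Deducing synchronization from local stability and accessibility is a standard scheme; see \citet{newman}. We borrow small powers of the distance as Lyapunov functions from \citet{baxendale}, and truncated distances from \citet{hairer}. The reduction of an isotropic matrix product to independent scalar factors is as in \citet{cohen}; \citet{kogler} prove related limit theorems for leaky ReLU networks. Here the tokens interact and their number is unbounded. Lemmas~\ref{lem:mono}--\ref{lem:drift} deal with these two difficulties.

\section{Appendix Notation Table}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
$\bdel_i$, $D_i$ & $\bx_i-\bx_1$ and its norm\\
$R_u$ & $\max_{j\le u}D_j$ for real $u\le n$, equal to $0$ if $u<2$\\
$\bar D_i$ & $\frac1i\sum_{j<i}D_j$\\
$D_i'$, $D_i^l$ & value after the layer or sublayer under discussion, and after $l$ layers\\
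$\bT_l(\kappa)$ & the matrix of Definition~\ref{def:exponent} at $\bx_1^l$, for the layer taking $\bX^l$ to $\bX^{l+1}$\\
$\bPsi_{l,L}(\kappa)$ & $\bT_{L-1}(\kappa)\cdots\bT_l(\kappa)$, equal to $\bI$ if $l=L$
\end{tabular}
\end{center}

\section{Collapse Threshold and Rate: Details and Proofs}\label{app:main}

\subsection{Basic Facts}
The first token evolves on its own, and the relation $\bx_1=\dots=\bx_{k-1}$ is preserved by every layer. For unit rows, $1-\tsim{\bX}=\frac1n\sum_i|\bx_i-\bar\bx|^2$. Hence
\begin{equation}\label{eq:compare}
\frac{R_n^2}{2n}\le1-\tsim{\bX}\le\frac1n\sum_iD_i^2\le R_n^2 .
\end{equation}

Both sublayers have the form $\bx_i\mapsto\Nm(\bx_i+\bG\bphi_i)$, where $\bG$ has i.i.d.\ $\mathcal N(0,1/d)$ entries and is independent of the features $\bphi_i$. For attention, $\bG=[\bO_1\cdots\bO_H]$ and $\bphi_i=\sqrt s\,(\bV_h\ba_i^h)_h$. For SwiGLU, $\bG=\bU$. Given the input of the sublayer and the attention weights $P^h_{ij}$, and with $\rho_{ij}=\ip{\bx_i}{\bx_j}$,
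\begin{equation}\label{eq:kernel}
\E\ip{\bphi_i}{\bphi_j}=\frac sH\sum_h\ip{\ba_i^h}{\ba_j^h}\ \ \text{(attention)},\qquad
\E\ip{\bphi_i}{\bphi_j}=\xi\rho_{ij}m(\rho_{ij})\ \ \text{(SwiGLU)}.
\end{equation}
The function $|\cdot|^{-2}$ is superharmonic for $d\ge4$. So for fixed $\bz\ne0$ and $\bphi$,
\begin{equation}\label{eq:superharm}
\E|\bz+\bG\bphi|^{-2}\le|\bz|^{-2}.
\end{equation}
For nonzero $\by$ and $\by+\bw$, and an absolute constant $C$,
\begin{equation}\label{eq:N}
|\Nm(\by+\bw)-\Nm(\by)|\le\frac{2|\bw|}{|\by|},\qquad
|\Nm(\by+\bw)-\Nm(\by)-D\Nm(\by)\bw|\le\frac{C|\bw|^2}{|\by|^2}.
\end{equation}
The first bound is the triangle inequality. The second is Taylor's theorem when $|\bw|\le|\by|/2$, and follows from the first otherwise.

Conjugating a sublayer by an orthogonal matrix preserves the law of its weights and their operator norms. In particular $J(\kappa)=J_{\rm a}(\kappa)J_{\rm f}$ with independent factors, one for each sublayer. Here
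\[
J_{\rm a}(\kappa)=|\bPi^\perp_\by(\bv+\kappa\bW\bv)|/|\by|,
\]
and the law of $J_{\rm f}$ does not depend on $\kappa$.

\subsection{One-Layer Estimates}
The first lemma linearizes a layer, with an error bound that is uniform in the position.

\begin{lemma}\label{lem:upper}
There is a random variable $M\ge1$, determined by $\bx_1$ and the weights of the layer, such that for all $n$, all inputs, all $i$ and all $\kappa\in[0,1]$,
\[
\|\bT(\kappa)\|\le M,\qquad R_i'\le MR_i,\qquad
|\bdel_i'-\bT(1/i)\bdel_i|\le M(\bar D_i+R_i^2),
\]
where $\bT$ is taken at $\bx=\bx_1$. The law of $M$ depends only on the hyperparameters, and $\E M^{p_0}<\infty$ for some $p_0\in(0,1/4]$. The middle bound also holds for each sublayer, with its own such factor.
\end{lemma}

\begin{proof}
Let $\Omega$ be the sum of the operator norms of all the matrices $\bQ_h,\bK_h,\bW_h,\bA,\bB,\bU$. In this proof, $O(\cdot)$ hides a polynomial in $\Omega$, $|\by|^{-1}$ and $|\tilde\by|^{-1}$ that depends only on the hyperparameters.

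For $j\le i$ we have $S^h_{ij}-S^h_{i1}=O(R_i)$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$ in every dimension, so $\sum_{j\le i}|P^h_{ij}-1/i|=O(R_i)$. Before normalization, tokens $i$ and $1$ differ by
\[
\bw_i=\bdel_i+\sum_h\bW_h\sum_{j\le i}P^h_{ij}\bdel_j=O(R_i).
\]
Since $\ip{\bdel_i}{\bx_1}=-D_i^2/2$, we get $\bw_i=(\bI+\bW/i)\bPi^\perp_{\bx_1}\bdel_i+O(\bar D_i+R_i^2)$.

The first two derivatives of $F$ are $O(1)$ on the unit ball. Apply \eqref{eq:N} at $\by$, then Taylor's theorem to $F$, then \eqref{eq:N} at $\tilde\by$. This gives all the bounds, with $M$ a polynomial of the stated kind. Its law does not depend on $\bx_1$, by rotation invariance. Finally, $\Omega$ has all moments and $\E|\by|^{-2},\E|\tilde\by|^{-2}\le1$ by \eqref{eq:superharm}, so a small power of $M$ is integrable.
\end{proof}

The factors $M_l$ of successive layers are therefore i.i.d. The next lemma shows that a layer rarely brings two tokens much closer.

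\begin{lemma}\label{lem:lower}
Let $Z$ be $J_{\rm a}(\kappa)$, $J_{\rm f}$, $J(\kappa)$, or the ratio $D_i'/D_i$ for one layer and an input with $D_i>0$. Then $\E Z^{-1/4}\le C$, where $C$ depends only on $s,\xi,\tau$.
\end{lemma}

\begin{proof}
By conditioning it is enough to treat one sublayer. Write the two vectors before normalization as $\bx+\bp$ and $\bz+\bq$. Here $\bx$ is the first token, and $\bz$ is either the other token or the unit tangent vector. Both $\bp$ and $\bq$ are images under $\bG$ of vectors independent of $\bG$. Applying a common independent Haar rotation to them therefore does not change their joint law. So we may assume that they lie in a uniformly random plane $\mathcal F$.

Let $\mathcal E$ be a fixed plane containing $\bx$ and $\bz$. Let $\sigma$ be the smaller singular value of the projection of $\mathcal E$ into $\mathcal F^\perp$. Then
\[
|(\bz+\bq)-c(\bx+\bp)|\ge\sigma|\bz-c\bx|\qquad\text{for all }c\in\bbR .
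\]
For a tangent vector, $|\bz-c\bx|\ge1$, so $Z\ge\sigma/|\bx+\bp|$. For a token, take $c=|\bz+\bq|/|\bx+\bp|$. By \eqref{eq:N}, $|\bz-c\bx|\ge|\bz-\bx|/2$, so $Z\ge\sigma/(2|\bz+\bq|)$. The norm in either denominator has second moment at most $1+s+\xi m(1)$. By Cauchy--Schwarz it remains to bound $\E\sigma^{-1/2}$.

Both singular values are at most one, so $\sigma$ is at least their product. That product is the volume spanned by orthonormal bases of $\mathcal E$ and $\mathcal F$. Span $\mathcal F$ by independent uniform unit vectors $\bu_1,\bu_2$. The volume is then at least $\operatorname{dist}(\bu_1,\mathcal E)\operatorname{dist}(\bu_2,\mathcal E+\bbR\bu_1)$. The squares of these distances are independent, with laws $\mathrm{Beta}(\frac{d-2}2,1)$ and $\mathrm{Beta}(\frac{d-3}2,\frac32)$. They increase stochastically with $d$ and have finite moments of order $-1/4$ at $d=4$.
\end{proof}

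By the two lemmas, $\log J(\kappa)$ has exponential moments uniformly in $\kappa$. So $\lambda(\kappa)$ is finite, and as $p\to0$,
\begin{equation}\label{eq:mgf}
\E J(\kappa)^p=1+p\lambda(\kappa)+O(p^2)\qquad\text{uniformly in }\kappa\in[0,1].
\end{equation}

\begin{lemma}\label{lem:mono}
The function $\lambda$ is strictly increasing on $[0,1]$, and $J(\kappa)$ is not almost surely constant.
\end{lemma}

\begin{proof}
Put $\bp=\bW\bx$ and $\bq=\bW\bv$. The only term of $\lambda(\kappa)$ that depends on $\kappa$ is $\E\log|\bPi^\perp_\by(\bv+\kappa\bq)|$, with $\by=\bx+\bp$. The law of $(\bp,\bq)$ is invariant under common rotations. So in this expectation we may take $\bv$ uniform on the unit sphere of $\bx^\perp$ and independent of $(\bp,\bq)$. With an independent standard Gaussian vector $\bg$, the term equals a constant plus
\[
\E\log|Y+\kappa b|,\qquad Y=\ip{\bPi^\perp_\by\bg}{\bv},\quad b=\ip{\bPi^\perp_\by\bg}{\bq}.
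\]
Condition on $(\bp,\bq,\bg)$. Almost surely $\bx,\bp,\bq$ are linearly independent and $b\ne0$. Also $Y$ is a nonzero multiple of a variable with density proportional to $(1-u^2)^{(d-4)/2}$ on $[-1,1]$. This density is even and nonincreasing in $|u|$. Hence $\Prob(|Y+\kappa b|\le a)$ is nonincreasing in $\kappa\ge0$ for every $a$, which is the one-dimensional case of the inequality of \citet{anderson}. The essential supremum of $|Y+\kappa b|$ increases strictly, so these laws are distinct. Thus $\E\log|Y+\kappa b|$ increases strictly.

For $a>1$ the matrix $-a\bx\bx^\top$ is in the support of $\bW$. There $J_{\rm a}(\kappa)$ is continuous and equals $1/(a-1)$. So $J_{\rm a}(\kappa)$ is not constant, and neither is its product with the independent factor $J_{\rm f}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Collapse)}
Let $k_0\ge2$ be the least index with $\lambda_{k_0}<0$. We consider all inputs with $\bx_1=\dots=\bx_{k_0-1}$, and all constants depend only on the hyperparameters. The first step contracts the linearization at all positions simultaneously.

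\begin{lemma}\label{lem:uniform}
There are $p\in(0,p_0/3]$ and $r\ge1$ such that $\Gamma:=\sup_{0\le\kappa\le1/k_0}\|\bPsi_{0,r}(\kappa)\|$ satisfies $\E\Gamma^p\le1/4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono} and \eqref{eq:mgf}, there are $p\in(0,p_0/3]$ and $\theta_0<1$ with $\E J(\kappa)^p\le\theta_0$ for all $\kappa\le1/k_0$. The matrix $\bT_l(\kappa)$ annihilates $\bx_1^l$ and maps into $(\bx_1^{l+1})^\perp$. So for a unit vector $\be\perp\bx_1^0$, the norm $|\bPsi_{0,r}(\kappa)\be|$ is a product of $r$ independent copies of $J(\kappa)$. Summing over an orthonormal basis gives $\E\|\bPsi_{0,r}(\kappa)\|^p\le d\theta_0^r$.

The path of the first token does not depend on $\kappa$, so $\bPsi_{0,r}$ is a polynomial in $\kappa$ of degree at most $r$. Markov's inequality for polynomials states that $\sup|f'|\le(2r^2/\ell)\sup|f|$ for such an $f$ on an interval of length $\ell$. Applied to each $\ip{\bu}{\bPsi_{0,r}\bw}$, it shows that $\Gamma$ is at most twice the maximum of $\|\bPsi_{0,r}\|$ over $2r^2+1$ equally spaced points of $[0,1/k_0]$, endpoints included. Hence $\E\Gamma^p\le2(2r^2+1)d\theta_0^r$, which is at most $1/4$ for large $r$.
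\end{proof}

The second step is a global inequality that compares each prefix with a proportionally shorter one.

\begin{lemma}\label{lem:drift}
There are $\eps,\theta\in(0,1)$ and $K<\infty$ such that $\Phi(u):=\min(u,\eps)^p$ satisfies, for all $i$,
\[
\E\,\Phi(R_i^r)\le\theta\,\Phi(R_i^0)+K\,\Phi\big(R^0_{(1-\eps)i}\big).
\]
\end{lemma}

\begin{proof}
Let $\bar M=M_0\cdots M_{r-1}$, and choose $\eps\le1/48$ with $(3r\eps)^p\,\E\bar M^{3p}\le1/4$. Fewer than $\eps j$ integers lie strictly between $(1-\eps)j$ and $j$. So at every layer
\begin{equation}\label{eq:split}
\bar D_j\le R_{(1-\eps)i}+\eps R_i\qquad(j\le i).
\end{equation}
Write $R=R_i^0$ and $R^-=R^0_{(1-\eps)i}$.

\emph{Case 1: $R^-\ge\eps R$.} Then $R_i^r\le\bar MR^-/\eps$. Since $\Phi(au)\le a^p\Phi(u)$ for $a\ge1$, the claim holds with $K=\eps^{-p}\,\E\bar M^p$.

\emph{Case 2: $R^-<\eps R$ and $R\le\eps$.} For $l<r$ and $j\le i$, Lemma~\ref{lem:upper} and \eqref{eq:split} give $\bar D_j^l\le2\eps\bar MR$ and $(R_j^l)^2\le\eps\bar M^2R$. Therefore
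\[
|\bdel_j^{l+1}-\bT_l(1/j)\bdel_j^l|\le3\eps M_l\bar M^2R .
\]
Positions $j<k_0$ have $\bdel_j=0$. For the others, iterating this bound gives $D_j^r\le(\Gamma+3r\eps\bar M^3)R$. Hence $\E\Phi(R_i^r)\le(\frac14+\frac14)R^p=\frac12\Phi(R)$.

\emph{Case 3: $R^-<\eps R$ and $R>\eps$.} We show that one attention sublayer can send the entire prefix close to $-\bx_1$. For the input tokens $j\le i$ put
\[
c_j=\frac1j\sum_{j'\le j}\ip{\bx_{j'}}{\bx_1},\qquad u_j=|\bx_j+\bx_1|\le2 .
\]
For $j\le2$ we have $c_j=u_j^2/4$. For $j\ge3$, \eqref{eq:split} gives $\bar D_j\le4\eps$, so $c_j\ge1-4\eps-2/3\ge1/4$. In all cases $c_j\ge u_j^2/16$.

Fix $a>0$. At the weights $\bQ_h=\bK_h=0$ and $\bW_h=-(a^2/H)\bx_1\bx_1^\top$, the attention output at position $j$ is $-a^2c_j\bx_1$. By the Lipschitz bound for softmax, there is an operator-norm neighborhood of these weights on which every output moves by at most $1/a$, uniformly in $j$ and in the input. This neighborhood has probability $q(a)>0$, because rank-one matrices lie in the support of $\bW_h$. By rotation invariance, $q(a)$ does not depend on $\bx_1$.

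On this event, token $j$ before normalization is within $u_j+1/a$ of $-(1+a^2c_j)\bx_1$. By \eqref{eq:N},
\[
|\tilde\bx_j+\bx_1|\le\frac{2(u_j+1/a)}{1+a^2u_j^2/16}\le\frac6a .
\]
The remaining $2r-1$ sublayers multiply $R_i$ by at most a finite random factor, whose conditional law is fixed. Choose $a$ so that $12/a$ times a median of that factor is at most $\eps/2$. Then $R_i^r\le\eps/2$ with probability at least $q(a)/2$. Since $\Phi\le\eps^p=\Phi(R)$ everywhere,
\[
\E\Phi(R_i^r)\le\big(1-\tfrac12q(a)(1-2^{-p})\big)\Phi(R).
\]
Take $\theta$ to be this last factor, which lies in $[1/2,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $A$ with $\theta_1:=\theta+K(1-\eps)^A<1$. Lemma~\ref{lem:drift}, the Markov property and induction on $b$ give $\E\Phi(R_i^{br})\le i^A\theta_1^b$ for all $i$. Since $R_n\le2$, we have $R_n^p\le(2/\eps)^p\Phi(R_n)$ and $R_n^2\le4R_n^p$. Up to $r-1$ further layers multiply $\E R_n^p$ by at most $\E\bar M^p$. Thus $\E(R_n^L)^2\le Cn^Ae^{-cL}$, and \eqref{eq:compare} completes the proof.
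\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Exact Rate)}
We begin with an estimate for token $k$ that holds whatever the sign of $\lambda_k$. Here $\bar D_k=0$ and $R_k=D_k$. By Lemma~\ref{lem:lower}, almost surely $D_k^l>0$ for all $l$. Let $\bv_l$ be the direction of the component of $\bdel_k^l$ orthogonal to $\bx_1^l$, or any unit tangent vector if this component vanishes. Put $J_l=|\bT_l(1/k)\bv_l|$. The $J_l$ are i.i.d.\ copies of $J(1/k)$. The component of $\bdel_k$ along $\bx_1$ has length $D_k^2/2$, so Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:tokenk}
\big|D_k^{l+1}/D_k^l-J_l\big|\le2M_lD_k^l .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $b_L=\prod_{l<L}J_l$, so that $L^{-1}\log b_L\to\lambda_k$ almost surely. Write $\poly(L)$ for any bound of the form $C(L+1)^a$ with $a$ fixed and $C$ random and almost surely finite. By the moment bounds and Borel--Cantelli, $M_l$ and $1/J_l$ are at most $\poly(l)$. By part (i) and Borel--Cantelli,
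\[
\mu:=\limsup_L L^{-1}\log R_n^L<0\qquad\text{almost surely}.
\]
Hence $\sum_lM_lD_k^l/J_l<\infty$. By \eqref{eq:tokenk}, $D_k^L/b_L$ converges to a finite positive limit. In particular $\mu\ge\lambda_k$.

Now let $k<i\le n$ and $l<L$. Let $\be\perp\bx_1^l$ be a unit vector determined by the first $l$ layers. Then $|\bPsi_{l,L}(1/i)\be|=\prod_{l\le l'<L}\tilde J_{l'}$, where $\tilde J_{l'}$ has the law of $J(1/i)$ given the first $l'$ layers. By Cauchy--Schwarz, the conditional mean of $(\tilde J_{l'}/J_{l'})^p$ is at most
\[
\big(\E J(1/i)^{2p}\;\E J(1/k)^{-2p}\big)^{1/2}=1+p(\lambda_i-\lambda_k)+O(p^2).
\]
By Lemma~\ref{lem:mono} this is at most $1$ for small $p>0$. So $\E(\|\bPsi_{l,L}(1/i)\|\,b_l/b_L)^p\le d$. Markov's inequality at level $L^{3/p}$, a union bound over $l$ and Borel--Cantelli give
\[
\|\bPsi_{l,L}(1/i)\|\le\poly(L)\,b_L/b_l\qquad\text{for all }l\le L .
\]
Iterating the last bound of Lemma~\ref{lem:upper} gives
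\[
D_i^L\le2\|\bPsi_{0,L}(1/i)\|+\sum_{l<L}\|\bPsi_{l+1,L}(1/i)\|\,M_l\big(R_{i-1}^l+(R_n^l)^2\big).
\]
Divide by $b_L$ and use induction on $i$, starting from the boundedness of $R_k^l/b_l$. We obtain
\begin{equation}\label{eq:bootstrap}
R_n^L/b_L\le\poly(L)\Big(1+\max_{l<L}\,(R_n^l)^2/b_l\Big).
\end{equation}
Comparing exponential rates gives $\mu-\lambda_k\le\max(0,2\mu-\lambda_k)$. Since $\lambda_k\le\mu<0$, this forces $\mu=\lambda_k$. Then $(R_n^l)^2/b_l\to0$, and \eqref{eq:bootstrap} gives $D_k^L\le R_n^L\le\poly(L)\,b_L$. With \eqref{eq:compare},
\[
\log(1-t_L)=2\sum_{l<L}\log J_l+O(\log L)\qquad\text{almost surely}.
\]
Both limits now follow from the classical theorems for i.i.d.\ sums. The variance is positive by Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (No Collapse)}
\begin{proof}
Condition on the current state. Write $D=D_k$ and $Z=D'/D$, and let $J$ be the factor in \eqref{eq:tokenk}. Then $|Z-J|\le2MD$, $Z\le M$ and $\E Z^{-1/4}\le C$. By uniform integrability, for each $|p|<p_0$ we have $\E Z^p\to\E J^p$ as $D\to0$, uniformly over states. Let $c=p_0/2$. The inequality $\log(1+u)\le u^c/c$ and Cauchy--Schwarz give
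\[
|\E\log Z-\lambda_k|\le\frac1c\,\E\Big(\frac{2MD}{\min(Z,J)}\Big)^c\le CD^c .
\]

Suppose that $\lambda_k\ge0$, and fix $p\in(0,c)$. Since $J$ is not constant, Jensen's inequality gives $\E J^p>e^{p\lambda_k}\ge1$. The function $f(D)=-\log D-D^p$ is bounded below on $(0,2]$, and
\[
\E f(D')-f(D)\le-\lambda_k+CD^c-D^p(\E Z^p-1)\le0
\]
whenever $D$ is at most some $\eta>0$. For each $l_0$, start the process $f(D_k^l)$ at time $l_0$ and stop it when $D_k^l$ first exceeds $\eta$. It is a supermartingale bounded below, so it has a finite limit almost surely. If $D_k^l\to0$, then for some $l_0$ this process is never stopped and tends to $+\infty$. Hence $\Prob(D_k^l\to0)=0$, and \eqref{eq:compare} gives $\Prob(t_L\to1)=0$.

If $\lambda_k>0$, then \eqref{eq:mgf} gives $\E J^{-p}<1$ for some $p\in(0,p_0)$. So there are $\theta<1$ and $\eta>0$ with $\E(D')^{-p}\le\theta D^{-p}$ for $D\le\eta$. For $D>\eta$, Lemma~\ref{lem:lower} gives $\E(D')^{-p}\le C\eta^{-p}$. Iterating $\E(D')^{-p}\le\theta D^{-p}+C\eta^{-p}$ shows that $\E(D_k^L)^{-p}$ is bounded in $L$. By \eqref{eq:compare}, so is $\E(1-t_L)^{-p/2}$.
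\end{proof}

\subsection{Proof of Proposition~\ref{prop:wide}}
\begin{proof}
Let $\bx,\bv$ be orthonormal. A SwiGLU unit at $\bx$ and its derivative along $\bv$ are
\[
\silu(\tau g_1)g_2\qquad\text{and}\qquad\tau\silu'(\tau g_1)g_3g_2+\silu(\tau g_1)g_4,
\]
with independent standard normal $g_1,\dots,g_4$. They are uncorrelated, with second moments $m(1)$ and $m(1)+m'(1)$. By the law of large numbers, the Gram matrices of $(\bx,\bv,\bW\bx,\bW\bv)$ and $(\bx,\bv,F(\bx),DF(\bx)\bv)$ converge in probability to
\[
\operatorname{diag}(1,1,s,s)\qquad\text{and}\qquad\operatorname{diag}\big(1,1,\xi m(1),\xi m(1)+\xi m'(1)\big).
\]
So $J_{\rm a}(\kappa)^2\to(1+s\kappa^2)/(1+s)$ and $J_{\rm f}^2\to\chi$ in probability. By Cauchy--Schwarz and \eqref{eq:superharm}, $\E J_{\rm a}$ and $\E J_{\rm f}$ are bounded uniformly in the widths. With Lemma~\ref{lem:lower}, this makes the logarithms uniformly integrable, and the limit follows.

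Write $\silu(u)=u/2+e(u)$, where $e(u)=\frac u2\tanh\frac u2$ is even, $0\le e(u)\le u^2/4$ and $|e'(u)|\le|u|/2$. By parity, $m(1)=\tau^2/4+\E e(\tau g)^2$ and $m'(1)=\tau^2(1/4+\E e'(\tau g)^2)$. For $\tau^2=1/3$ this gives
\begin{equation}\label{eq:mbounds}
1/12\le m(1)\le5/48,\qquad1/12\le m'(1)\le1/9 ,
\end{equation}
and the bounds on $\chi$ follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:deesc}}
\begin{proof}
The attention output at position $i$ becomes
\[
(1-\alpha)\bW\bx_1+\sum_h\bW_h\sum_{j\le i}(P^h_{ij}-\alpha/i)\bdel_j .
\]
The coefficients are within $O(R_i)$ of $(1-\alpha)/i$ in $\ell^1$. So Lemma~\ref{lem:upper} holds with $(1-\alpha)\bW$ in place of $\bW$, that is, with $(1-\alpha)^2s$ in place of $s$. In Lemma~\ref{lem:lower} we now have $|\ba_i^h|\le2$, which changes only the constant. In Case~3 of Lemma~\ref{lem:drift}, divide the chosen $\bW_h$ by $1-\alpha$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

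For $\chi<4$, the quantity $\chi(1+s/4)/(1+s)$ is below one for $s>s_c$ and above one for $s<s_c$. Proposition~\ref{prop:wide} then gives the sign of $\lambda_2$ at large widths. At the standard initialization, the bounds on $\chi$ give $0.3^2/9<0.012<s_c<0.0175<0.4^2/9$.
\end{proof}

\section{Collapse Depth at the Standard Initialization: Details and Proofs}\label{app:standard}

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:gauss}
Let $d>6$, let $\bx_1,\bx_2$ be unit vectors, and put $\by_j=\bx_j+\bG\bphi_j$. Suppose that $\E|\bphi_j|^4\le\nu\,\E|\bphi_j|^2$ for $j=1,2$. Then, with $D=|\bx_1-\bx_2|$,
\[
\E|\Nm(\by_1)-\Nm(\by_2)|^2\le D^2\Big[1-\frac{1-6/d-\nu}2\,\E\big(|\bphi_1|^2+|\bphi_2|^2\big)\Big]+\Big(1+\frac2d\Big)\E|\bphi_1-\bphi_2|^2 .
\]
\end{lemma}

\begin{proof}
We have
\[
|\Nm(\by_1)-\Nm(\by_2)|^2=\frac{|\by_1-\by_2|^2-(|\by_1|-|\by_2|)^2}{|\by_1||\by_2|}\le|\by_1-\by_2|^2\,\frac{|\by_1|^{-2}+|\by_2|^{-2}}2 .
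\]
Condition on the features and put $b=|\bphi_1-\bphi_2|^2$. Then
\[
\E|\by_1-\by_2|^4=(D^2+b)^2+(4D^2b+2b^2)/d\le\big(D^2+(1+2/d)b\big)^2 .
\]
Next let $f(u)=\E|\bx_j+\sqrt u\,\bg|^{-4}$ for a standard Gaussian vector $\bg$. For $d>6$, the identity $\Delta|\by|^{-4}=-4(d-6)|\by|^{-6}$ holds in the sense of distributions. The heat equation and Jensen's inequality give $f'\le-2(d-6)f^{3/2}$. Since $f(0+)=1$, we get $f(u)^{-1/2}\ge1+(d-6)u$. Thus
\[
(\E|\by_j|^{-4})^{1/2}\le1/(1+a_j),\qquad a_j=(1-6/d)|\bphi_j|^2 .
\]
Apply Cauchy--Schwarz. Bound $1/(1+a_j)$ by $1-a_j+a_j^2$ in the term containing $D^2$, and by $1$ in the term containing $b$. Then average over the features.
\end{proof}

\begin{lemma}\label{lem:softmax}
Let $\beta\le1/3$ and $d_h\ge16$. For every input, all $j\le i$ and $r\in\{1,2\}$,
\[
\E(P^h_{ij})^r\le i^{-r}\exp\big(r^2(1-1/i)^2/4\big).
\]
Moreover $\E P^h_{21}=\E P^h_{22}=1/2$.
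\end{lemma}

\begin{proof}
Let $\bz=\bx_j-\frac1i\sum_{j'\le i}\bx_{j'}$, so that $|\bz|\le2(1-1/i)$. The AM--GM inequality in the softmax denominator gives
\[
P^h_{ij}\le i^{-1}\exp\big(\beta\ip{\bQ_h\bx_i}{\bK_h\bz}/\sqrt{d_h}\big).
\]
The $r$th moment of the exponential is $(1-u)^{-d_h/2}$, where $u=r^2\beta^2|\bz|^2/d_h\le1/9$. Now use $-\log(1-u)\le9u/8$. For $i=2$, the substitution $\bQ_h\mapsto-\bQ_h$ exchanges the two weights.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard} (Upper Bound)}
\begin{proof}
We apply Lemma~\ref{lem:gauss} to tokens $1$ and $i$ in each sublayer.

\emph{SwiGLU.} The power series $\rho m(\rho)$ has nonnegative coefficients, and $1-\rho^j\le j(1-\rho)$ on $[-1,1]$. So \eqref{eq:kernel} gives
\[
\E|\bphi_i-\bphi_1|^2=2\xi\big(m(1)-\rho_{i1}m(\rho_{i1})\big)\le\xi\big(m(1)+m'(1)\big)D_i^2 .
\]
Also $\E|\bphi_i|^2=\xi m(1)$. From $|\silu(u)|\le|u|$ we get $\E|\bphi_i|^4\le\xi^2(m(1)^2+1/\dff)$. By \eqref{eq:mbounds} we may take $\nu=0.0142$. Hence
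\begin{equation}\label{eq:ffn}
\E(D_i')^2\le\big[1+\xi m(1)(8/d+\nu)+(1+2/d)\xi m'(1)\big]D_i^2\le1.013\,D_i^2 .
\end{equation}

\emph{Attention.} Condition on the attention weights, and put
\[
\gamma=\frac1H\sum_h|\ba_i^h|^2\in[0,1],\qquad E_i=\frac1H\sum_h\sum_{j\le i}P^h_{ij}D_j^2 .
\]
Then $\E|\bphi_1|^2=s$ and $\E|\bphi_i|^2=s\gamma$. Expanding squares gives $\E|\bphi_i-\bphi_1|^2=s(E_i-1+\gamma)$. The variance of $|\bphi_i|^2$ is at most $2s^2\gamma/d$, and that of $|\bphi_1|^2$ is at most $2s^2/d$. So we may take $\nu=s(1+2/d)$. For $d\ge512$ we have $\nu\le0.1116$ and $s(1-6/d-\nu)/2\ge0.0487$. Therefore
\begin{equation}\label{eq:attn}
\E[(D_i')^2\mid\bP]\le\big[1-0.0487(1+\gamma)\big]D_i^2+0.1116\,(E_i-1+\gamma).
\end{equation}
Since $1-\gamma\ge(1-\gamma)D_i^2/4$, the right side is at most
\[
\big[1-0.0487(1+\gamma)-0.0279(1-\gamma)\big]D_i^2+0.1116\,E_i\le0.9234\,D_i^2+0.1116\,E_i .
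\]
Let $\pi_2=1/2$, and $\pi_i=i^{-1}e^{(1-1/i)^2/4}$ for $i\ge3$. Lemma~\ref{lem:softmax} and \eqref{eq:ffn} give, for $i\ge2$,
\[
\E(D_i^{l+1})^2\le1.013\Big(0.9234\,\E(D_i^l)^2+0.1116\,\pi_i\sum_{j\le i}\E(D_j^l)^2\Big).
\]

\emph{Iteration.} Let $w_i=i(i-1)$, so that $\sum_{j\le i}w_j=(i+1)w_i/3$. We claim that $\pi_i(i+1)/3\le1/2$. For $i=2$ this is an equality. For $i\ge3$ the left side is $(1+u)e^{(1-u)^2/4}/3$ with $u=1/i$. This increases with $u$ and equals $\frac49e^{1/9}<\frac12$ at $u=1/3$.

Initially $(D_i^0)^2\le2w_i$, and $1.013\,(0.9234+0.0558)<0.992$. Induction gives $\E(D_i^L)^2\le2w_i(0.992)^L$. By \eqref{eq:compare}, $\E[1-t_L]\le\frac23(n^2-1)(0.992)^L$.

\emph{The exponent.} Take $i=2$ in \eqref{eq:attn} and let $D_2\to0$. Then $\gamma\to1$, and $(E_2-1+\gamma)/D_2^2=\frac1H\sum_h(P^h_{22})^2\to1/4$ boundedly. By \eqref{eq:tokenk}, Fatou's lemma and \eqref{eq:ffn},
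\[
\E J(1/2)^2\le1.013\,(1-0.0974+0.0279)<0.943 .
\]
Jensen's inequality gives $e^{2\lambda_2}\le0.943$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard} (Lower Bound)}
\begin{proof}
Fix $n$. In either sublayer, condition on the input and on the attention weights. The inner product $\ip{\bx_i+\bG\bphi_i}{\bx_j+\bG\bphi_j}$ has mean $\rho_{ij}+\E\ip{\bphi_i}{\bphi_j}$ and variance $O(1/d+1/\dff)$, uniformly in the input. The means on the diagonal are at least $1$, and correlations are bounded. So replacing the inner products by their means changes $\E|\rho_{ij}'|$ by $o(1)$.

For SwiGLU, \eqref{eq:kernel} and $|m(\rho)|\le m(1)$ give $\E|\rho_{ij}'|\le|\rho_{ij}|+o(1)$. For attention, Lemma~\ref{lem:softmax} and Cauchy--Schwarz give $\E[P^h_{ii'}P^h_{jj'}]\le e/(ij)$. Hence
\[
\E|\rho_{ij}'|\le|\rho_{ij}|+\frac{es}{ij}\sum_{i'\le i,\ j'\le j}|\rho_{i'j'}|+o(1).
\]
We have $\min(i,j)\le\sqrt{ij}$ and $\sum_{i'\le i}(i')^{-1/2}\le2\sqrt i$. By induction on $l$,
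\[
\limsup_{d,\dff\to\infty}\E|\rho^l_{ij}|\le\mathbf 1_{i=j}+\frac{B_l}{\sqrt{ij}},\qquad B_0=0,\quad B_{l+1}=B_l+es(1+4B_l).
\]
Since $t_L=n^{-2}\sum_{i,j}\rho^L_{ij}$, we get $\limsup\E[t_L]\le(1+4B_L)/n=(1+4es)^L/n$. Finally $1+4e/9<2.21$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pre}}
\begin{proof}
Assume $t_0<1$. Let $\bz_i=\bh_i-\bar\bh$, $A_L=\sum_i|\bz_i^L|^2$ and $B_L=\sum_i|\bh_i^L|^2$, so that $1-t_L^{\mathrm{pre}}=A_L/B_L$. Each sublayer adds $\bG\bphi_i$ to $\bh_i$, with features computed from unit vectors. By \eqref{eq:kernel},
\[
\E B_L\le\big(1+(s+\xi m(1))L\big)B_0 .
\]
Each sublayer adds $\bG(\bphi_i-\bar\bphi)$ to $\bz_i$. By \eqref{eq:superharm}, $\E|\bz_i^L|^{-2}\le|\bz_i^0|^{-2}$ whenever $\bz_i^0\ne0$. Convexity of $u\mapsto1/u$ gives
\[
\frac{A_0}{A_L}\le\sum_{i:\ \bz_i^0\ne0}\frac{|\bz_i^0|^2}{A_0}\cdot\frac{|\bz_i^0|^2}{|\bz_i^L|^2},
\]
so $\E A_L^{-1}\le A_0^{-1}$. By Jensen's inequality and Cauchy--Schwarz,
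\[
\E\frac{A_L}{B_L}\ge\Big(\E\sqrt{B_L/A_L}\Big)^{-2}\ge\frac1{\E B_L\;\E A_L^{-1}}\ge\frac{1-t_0}{1+(s+\xi m(1))L}.\qedhere
\]
\end{proof}

\end{document}
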